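# Between $d$ and $2d$ Subcarriers: What Dither and Memory Buy in Non-Coherent Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square-law detector measures only non-negative energies, so non-coherent over-the-air federated learning (AirFL) must pay for the signs of a $d$-dimensional update. Sending positive and negative parts separately takes $2d$ subcarriers. NCAirFL uses only $d$, with the help of a shared dither and an error memory. This paper determines the least worst-case aggregation noise attainable with $N$ subcarriers, for a common encoder, a decoder linear in the energies, and Rayleigh fading of unknown frequency correlation. Relative to the $2d$-subcarrier scheme, the optimum for a fixed codebook is exactly $\lceil d/(N-d)\rceil$, with or without memory. The converse rests on Tverberg's partition theorem. Dither without memory gives $(2+o(1))\ln\min\{M,d/(N-d)\}$ with $M$ receive antennas. The two together give exactly $\max\{1,2d/N\}$. At $N=d$, NCAirFL has noise factor $3$, and alternating its dither attains the optimal value $2$.

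## I. Introduction

AirFL averages the model updates of federated learning [3] through the superposition of simultaneous transmissions. Coherent designs need instantaneous channel state information to align the devices [4]. Non-coherent designs encode the data in energies, which add in expectation whatever the channel phases are.

Signed updates have been mapped to energies in three main ways:

- (*i*) An offset makes every entry non-negative. Dahl, Chen and Larsson [5] optimize this scalar mapping and show that splitting by sign has lower variance for uniform data.
- (*ii*) The two signs of each entry occupy separate subcarriers, as in Michelusi's cross-polytope codebook [6] and in REED [7]. This takes about $2d$ subcarriers.
- (*iii*) NCAirFL, due to Wen, Michelusi, Simeone and Xing [1] and extended in [2], was designed to avoid that doubling. A shared random dither selects one sign per entry, and a memory retains whatever was not sent.

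These works analyze particular mappings or scalar families of them. To our knowledge, none gives a converse over vector codebooks. We ask what the saved subcarriers must cost in noise, and how much of that cost is removed by the dither, by the memory, and by the two together.

Memory alone removes none of it. For a fixed codebook the optimal noise is an integer staircase in $N$, and giving up even one of the $2d$ subcarriers doubles it. Dither alone reduces a penalty of $d/(N-d)$ to twice its logarithm when there are many antennas, and cannot do better. Together they make the noise inversely proportional to $N$. Even then, the product of bandwidth and noise never falls below that of sign splitting.

The main step is geometric. Through Gale duality, Tverberg's theorem [8] shows that every usable codebook has a projection in which its codewords lie on the rays of a simplex. A channel that fades equally along each ray then reduces the whole code to a simplex code.

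Several ingredients are borrowed. Positive spanning sets go back to Davis [9] and have recently been studied as frames [10], [11]. Orthogonal unions of simplices appear as candidates for optimal sphere coverings [12], and the regular simplex solves related max-min problems for $d+1$ points [13]. Simplex codebooks were used in [14], [15], random rotations in [16], and consecutive slots for the two signs in optical Flip-OFDM [17].

## II. System Model

We follow the model of [1], with full participation and with the numbers of subcarriers and antennas left free. A bar denotes an average over the $n$ devices. The positive part $(\cdot)^+$ and square roots of vectors act entrywise, and $e_1,\dots,e_d$ is the standard basis.

### A. Learning Protocol

The devices minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. In round $t\ge1$, device $i$ starts from the global model $\theta^{(t)}$ and takes $Q$ stochastic gradient steps of size $\eta$. Its update $\Delta_i^{(t)}$ is its initial iterate minus its final one. The server forms an estimate $\widehat\Delta^{(t)}$ of $\bar\Delta^{(t)}$ and sets $\theta^{(t+1)}=\theta^{(t)}-\widehat\Delta^{(t)}$.

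### B. Communication Model

Device $i$, with large-scale gain $\kappa_i$, chooses energies $g_i^{(t)}\in\mathbb R_+^N$ and transmits $\sqrt{\rho g_i^{(t)}/\kappa_i}$. Antenna $\ell\in\{1,\dots,M\}$ receives

$$
y_\ell^{(t)}=\sqrt\rho\sum_{i=1}^n h_{i,\ell}^{(t)}\odot\sqrt{g_i^{(t)}}+z_\ell^{(t)}. \tag{1}
$$

The vectors $h_{i,\ell}^{(t)}\sim\mathcal{CN}(0,R)$ and $z_\ell^{(t)}\sim\mathcal{CN}(0,\sigma^2I)$ are all independent. As in [1], [2], subcarriers may be dependent: $R$ is an unknown covariance matrix with unit diagonal. The square-law statistics

$$
r_j^{(t)}=\frac1{n\rho}\Big(\frac1M\sum_{\ell=1}^M|y_{\ell,j}^{(t)}|^2-\sigma^2\Big) \tag{2}
$$

are unbiased for $\bar g_j^{(t)}$. Reference [1] has $M=1$ and $N=d$.

A *scheme* consists of preprocessing maps $\mathcal C_t$, common to all devices, and codebooks $U_t\in\mathbb R^{d\times N}$:

$$
g_i^{(t)}=\mathcal C_t\big(\Delta_i^{(1)},\dots,\Delta_i^{(t)};\phi\big),\qquad \widehat\Delta^{(t)}=U_t(\phi)\,r^{(t)}. \tag{3}
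$$

The maps $\mathcal C_t$ may be nonlinear. The dither $\phi$ is any shared random variable independent of the data and the channels. The columns of $U_t$ are the *codewords*.

A scheme has a *fixed codebook* if $U_t$ depends on neither $t$ nor $\phi$. Otherwise we call it *dithered*, even when the variation is deterministic. It is *memoryless* if $\mathcal C_t$ ignores earlier updates.

### C. Noise Factor

Fading causes errors even at infinite SNR. We measure them, at $\sigma=0$, by the *noise factor*

$$
\omega=\sup_R\ \limsup_{T\to\infty}\ \frac MT\ \sup_{\|\Delta_i^{(t)}\|\le1}\ \mathbb E\Big\|\sum_{t=1}^T\big(\widehat\Delta^{(t)}-\bar\Delta^{(t)}\big)\Big\|^2, \tag{4}
$$

where the inner supremum is over deterministic inputs. We write $\omega_I\le\omega$ for the value at $R=I$.

This criterion forgives a bounded delay and is infinite under a persistent bias. For an unbiased code applied independently in each round, $\omega/M$ is the worst-case mean-squared error. Receiver noise is restored in Theorem IV.4.

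Define the residual and the detection error by

$$
m_i^{(T)}=\sum_{t=1}^T\big(\Delta_i^{(t)}-U_tg_i^{(t)}\big),\qquad \varepsilon^{(t)}=U_t\big(r^{(t)}-\bar g^{(t)}\big). \tag{5}
$$

Given $\phi$, the detection errors are independent and centered. The expectation in (4) therefore equals

$$
\mathbb E\|\bar m^{(T)}\|^2+\sum_{t=1}^T\mathbb E\|\varepsilon^{(t)}\|^2. \tag{6}
$$

At $\sigma=0$, the length of a codeword can be absorbed into its energy, and a zero codeword can be replaced by an unused unit vector. We thus take all codewords to have unit norm.

**Lemma II.1 (Detection error).** *Let $\nu=\sigma^2/(n\rho)$. Conditionally on the codewords $u_j$ and the energies of a round,*

$$
M\,\mathbb E\|\varepsilon\|^2=\|\bar g+\nu\mathbf 1\|^2+\sum_{j\ne l}\langle u_j,u_l\rangle\,|R_{jl}|^2\Big(\frac1n\sum_i\sqrt{g_{i,j}g_{i,l}}\Big)^2. \tag{7}
$$

*Proof.* A circular Gaussian vector satisfies $\operatorname{Cov}(|y_j|^2,|y_l|^2)=|\mathbb E\,y_jy_l^*|^2$. Apply this to (1) and average over the independent antennas. ∎

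The second term vanishes when $R=I$. It is non-positive for every $R$ when distinct codewords have non-positive inner products, as they do in all the codes below.

## III. Three Non-Coherent Codes

### A. Simplex Code

For $1\le q\le D$, split $\mathbb R^D$ into $q$ coordinate blocks of dimension $\lfloor D/q\rfloor$ or $\lceil D/q\rceil$. In a block of dimension $c$, take the unit vertices $u_0,\dots,u_c$ of a centered regular simplex. This gives $D+q$ codewords in total. The component $x$ of the input in that block is encoded as

$$
g_j=\frac c{c+1}\big(\langle u_j,x\rangle-\mu\big),\qquad \mu=\min_l\langle u_l,x\rangle. \tag{8}
$$

Since $\sum_ju_j=0$ and $\sum_ju_ju_j^\top=\frac{c+1}cI$, we have

$$
\sum_jg_ju_j=x,\qquad \|g\|^2=\frac c{c+1}\|x\|^2+\frac{c^2}{c+1}\mu^2\le c\|x\|^2. \tag{9}
$$

Blocks of dimension one give sign splitting, $g=(x^+,(-x)^+)$.

### B. Rotated Simplex Code

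Let $N=D+q$ with $1\le q\le D\le d$. In each round, the dither supplies an independent, uniformly distributed matrix $O_t\in\mathbb R^{D\times d}$ with orthonormal rows. The devices apply the simplex code to $(d/D)O_t\Delta_i^{(t)}$. The server uses the codewords $O_t^\top u_j$.

**Lemma III.1 (Rotation).** *This memoryless scheme satisfies*

$$
\omega\le M\Big(\frac dD-1\Big)+\frac dD\Big(3+2\ln\big(\lceil D/q\rceil+1\big)\Big). \tag{10}
$$

### C. Cyclic Code

Let $N\le2d$ and $a=2d/N$. Repeat the list $e_1,\dots,e_d,-e_1,\dots,-e_d$ periodically to obtain $w_1,w_2,\dots$. Round $t$ consists of the channel uses $s=(t-1)N+1,\dots,tN$, and use $s$ has codeword $w_s$.

Set $\Delta_i(\tau)=\Delta_i^{(\lceil\tau\rceil)}$ for $\tau>0$, and $\Delta_i(\tau)=0$ otherwise. On use $s$, device $i$ sends

$$
g_{i,s}=\int_{s/N-a}^{s/N}\langle w_s,\Delta_i(\tau)\rangle^+\,d\tau. \tag{11}
$$

This rule is causal because $s/N\le t$.

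For comparison, NCAirFL has $N=d$ and

$$
U_t=\operatorname{diag}(\phi^{(t)}),\qquad g_i^{(t)}=\big(\phi^{(t)}\odot(m_i^{(t-1)}+\Delta_i^{(t)})\big)^+, \tag{12}
$$

where the entries of $\phi^{(t)}$ are i.i.d. signs, equal to $1$ with probability $p\in(0,1)$. *Alternating NCAirFL* is (12) with $\phi^{(t)}=(-1)^t\mathbf 1$.

**Lemma III.2 (Pathwise bounds).** *For every input sequence, the cyclic code satisfies*

$$
\sum_{t=1}^T\|g_i^{(t)}\|^2\le a\sum_{t=1}^T\|\Delta_i^{(t)}\|^2,\qquad \|m_i^{(T)}\|\le\int_{T-a}^T\|\Delta_i(\tau)\|\,d\tau. \tag{13}
$$

*Alternating NCAirFL satisfies the same bounds with $a=2$.*

Both lemmas are proved in Appendix A.

## IV. Optimality and Convergence Analysis

The following results hold for every number of devices $n\ge1$.

**Theorem IV.1 (Fixed codebook).** *If $N\le d$, every fixed-codebook scheme has $\omega=\infty$. If $N>d$, the minimum over fixed-codebook schemes with arbitrary memory is*

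$$
\min\omega=\Big\lceil\frac d{N-d}\Big\rceil. \tag{14}
$$

*It is attained by the memoryless simplex code with $D=d$ and $q=\min\{d,N-d\}$.*

*Moreover, for $N>d$, every such scheme has $\omega_I\ge d/(N-d)$. Equality requires that $N-d$ divide $d$ and that the codewords form $N-d$ mutually orthogonal regular simplices of equal dimension.*

*Proof.* See Appendix B. ∎

Thus every $N$ with $3d/2\le N<2d$ has exactly twice the noise of $N=2d$, and every $N$ with $4d/3\le N<3d/2$ has three times as much. Frequency correlation is needed only for the rounding in (14). The bound on $\omega_I$ also covers device-specific phase rotations [5]–[7], which leave the channel with $R=I$ unchanged in law.

A fixed offset $u_0$ in the decoder helps little. Restricting the inputs to a hyperplane orthogonal to $u_0$, and projecting the output onto it, gives a scheme of the form (3) in dimension $d-1$. Every fixed affine decoder with $N=d$ therefore has $\omega\ge d-1$.

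**Theorem IV.2 (Dither without memory).** *There are absolute constants $C,B_0$ with the following property. Let $N\ge d$ and $B=\min\{M,d/(N-d)\}$, with $d/0=\infty$. If $B_0\le B\le d$, the infimum over memoryless schemes satisfies*

$$
2\ln B-C\ln\ln B\le\inf\omega_I\le\inf\omega\le2\ln B+C. \tag{15}
$$

*The upper bound is achieved by a rotated simplex code.*

*Proof.* See Appendix C. ∎

The condition $B\le d$ is automatic when $N>d$. At the bandwidth of NCAirFL, with $M\le d$, the best memoryless error per round is $(2+o(1))(\ln M)/M$. The next theorem shows that memory removes the logarithm.

**Theorem IV.3 (Dither with memory).** *For every $N\ge1$, the minimum over all schemes is*

$$
\min\omega=\max\{1,\,2d/N\}. \tag{16}
$$

*It is attained by the cyclic code when $N\le2d$, by sign splitting when $N\ge2d$, and also by alternating NCAirFL when $N=d$. NCAirFL has $\omega\ge2/\min\{p,1-p\}-1$, and $\omega=3$ at $p=1/2$.*

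*Proof.* See Appendix D. ∎

In particular $N\omega\ge2d$, so no choice of dither and memory improves on sign splitting per channel use. NCAirFL exceeds the optimum by a factor $3/2$, because its random waiting times make the transmitted energies uneven.

**Remark IV.1 (Zero-sum updates).** The gap persists when the updates cancel, as local gradients do at a stationary point. Let $n$ be even and $N\le2d$, and let $\omega_0$ be (4) restricted to inputs with $\bar\Delta^{(t)}=0$. Every scheme with $\omega<\infty$ has $\omega_0\ge d/N$. The cyclic code attains this value, whereas NCAirFL has $\omega_0\ge3/2$ at $p=1/2$. The proof is in Appendix D.

We now return to learning at finite SNR, where the updates depend on earlier channel errors.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$.

**Assumption 2 (Stochastic gradients).** Conditionally on the past, each stochastic gradient is unbiased and has second moment at most $G^2$.

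Let $P_i$ be the power budget per subcarrier of device $i$, and let $\mathrm{SNR}_{\min}=\min_iP_i\kappa_i/\sigma^2$.

**Theorem IV.4 (Convergence).** *Suppose Assumptions 1 and 2 hold. Run the cyclic code with $a=2d/N\ge1$, or alternating NCAirFL with $a=2$, using any $\eta>0$ and $\rho=\sqrt{N/a}\,\min_iP_i\kappa_i/(\eta QG)$. Then the power budgets hold in expectation, averaged over the $T$ rounds, and*

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{(t)})\|^2\le{}&\underbrace{\frac{2(f(\theta^{(1)})-f^*)}{\eta QT}}_{\text{initialization}}+\underbrace{\eta LQG^2\,\frac aM\Big(1+\frac1{n\,\mathrm{SNR}_{\min}}\Big)^2}_{\text{detection}}\\
&+\underbrace{\eta LQG^2}_{\text{SGD}}+\underbrace{\eta^2L^2Q^2G^2(1+a^2)}_{\text{drift and delay}}.
\end{aligned} \tag{17}
$$

*Proof.* See Appendix E. ∎

With $\eta\propto1/\sqrt T$, the rate is $\mathcal O(1/\sqrt T)$, and the optimal noise factor $a$ multiplies the detection term. For $M=1$, $N=d$, full participation and high SNR, that term is $2\eta LQG^2$, against $104\eta LQG^2$ in [1]. By Theorem IV.3, the new dither accounts for a factor $3/2$ of this gain. The rest comes from the analysis.

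## V. Comparison of Schemes

Table I collects the results. The memoryless binary dither in the table uses $g=2(\phi\odot\Delta)^+$ with $p=1/2$. Its energy vector has mean square $2\|\Delta\|^2$, and its residuals $-\phi\odot|\Delta|$ are independent and centered, so $\omega=M+2$. With one antenna it has the same noise factor as NCAirFL.

**Table I. Noise factors.**

| Scheme | Subcarriers | Dither | Memory | $\omega$ |
|---|---|---|---|---|
| Sign splitting, cf. [5]–[7] | $2d$ | No | No | $1$ |
| Any offset mapping, cf. [5] | $d$ | No | Any | $\ge d-1$ |
| Binary dither | $d$ | Yes | No | $M+2$ |
| NCAirFL [1], [2] | $d$ | Yes | Yes | $3$ |
| **Simplex code** | $N>d$ | No | No | $\lceil d/(N-d)\rceil$ |
| **Rotated simplex code** | $N\ge d$ | Yes | No | $(2+o(1))\ln B$ |
| **Cyclic code** | $N\le2d$ | Periodic | Yes | $2d/N$ |
| **Alternating NCAirFL** | $d$ | Periodic | Yes | $2$ |

For the model size $d=79510$ used in [1], take $N=d+1$. The best fixed codebook has $\omega=79510$. A random rotation gives $\omega<26$ by (10), and the cyclic code gives $\omega<2$.

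## VI. Conclusions

Below $2d$ subcarriers, the noise cost of signs is an integer staircase for fixed codebooks, logarithmic with dither alone, and $2d/N$ with dither and memory. Replacing the random dither of NCAirFL by an alternating one makes its noise factor optimal. The converses concern schemes of the form (3). They do not cover nonlinear decoders or codebooks adapted to channel outputs. For fixed codebooks on independent subcarriers, the optimum lies between $d/(N-d)$ and its ceiling, and its exact value at non-integer ratios remains open.

## Appendix

### A. Proofs of Lemmas III.1 and III.2

*Rotated simplex code.* Since $\mathbb E\,O_t^\top O_t=(D/d)I$, the increments of $\bar m^{(T)}$ are independent and centered, with second moments $(d/D-1)\|\bar\Delta^{(t)}\|^2$. They contribute at most the first term of (10).

Let $g(\cdot)$ be the simplex encoder and $\zeta\sim\mathcal N(0,I_D)$. In a block of dimension $c$, the union bound gives $\Pr(\mu^2>s)\le(c+1)e^{-s/2}$ for the input $\zeta$. Hence $\mathbb E\mu^2\le2\ln(c+1)+2$, and (9) yields

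$$
\mathbb E\|g(\zeta)\|^2\le D\big(3+2\ln(\lceil D/q\rceil+1)\big).
$$

For a unit vector $x$, multiplying $O_tx$ by an independent $\chi_d$ variable gives the law of $\zeta$. Since $g$ is positively homogeneous,

$$
\mathbb E\|g((d/D)O_tx)\|^2=(d/D^2)\,\mathbb E\|g(\zeta)\|^2.
$$

Now (10) follows from (6), (7) and $\|\bar g\|^2\le\frac1n\sum_i\|g_i\|^2$.

*Cyclic code.* For each signed basis vector $w$, the windows in (11) have length $a$ and tile an interval containing $(0,\infty)$. Apply Cauchy–Schwarz on each window and use $\sum_w(\langle w,x\rangle^+)^2=\|x\|^2$. This gives the first bound in (13).

By the end of round $T$, the transmitted windows of each $w$ cover $(0,T-a]$. Hence $m_i^{(T)}=\int_{T-a}^TE(\tau)\Delta_i(\tau)\,d\tau$ for some diagonal $0$–$1$ matrices $E(\tau)$. This gives the second bound.

*Alternating NCAirFL.* Fix a device and a coordinate. Put $x_t=\phi^{(t)}\Delta^{(t)}$ and $v_t=-\phi^{(t)}m^{(t)}$, with $x_0=v_0=0$. Then (12) becomes

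$$
g^{(t)}=(v_{t-1}+x_t)^+,\qquad v_t=(-v_{t-1}-x_t)^+.
$$

Thus $0\le v_t\le(-x_t)^+$. It follows that $|m^{(t)}|\le|\Delta^{(t)}|$ and

$$
(g^{(t)})^2\le2\big((-x_{t-1})^+\big)^2+2(x_t^+)^2.
$$

Summing over rounds and coordinates proves (13). ∎

### B. Proof of Theorem IV.1

Achievability follows from (6), (7) and (9), since the residual is zero and every block has dimension at most $\lceil d/(N-d)\rceil$.

For the converse, first consider any scheme with $\omega_I<\infty$. Give every device the same unit vector $x$ in every round. All devices then send the same energies $g^{(t)}=g^{(t)}(x)$, which do not depend on $R$. By (6), $\mathbb E\|\bar m^{(T)}\|=O(\sqrt T)$, so

$$
\sum_{t=1}^T\mathbb E\langle x,U_tg^{(t)}\rangle=T-O(\sqrt T). \tag{18}
$$

Now let $U_t=U$. Non-negativity of $g$ gives $\langle x,Ug\rangle\le\|(U^\top x)^+\|\,\|g\|$. At $R=I$, (6) and (7) give $\sum_t\mathbb E\|g^{(t)}\|^2\le(\omega_I+o(1))T$. Applying Cauchy–Schwarz to (18), we obtain, with $w=\omega_I$,

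$$
\|x\|^2\le w\,\|(U^\top x)^+\|^2\qquad\text{for all }x\in\mathbb R^d. \tag{19}
$$

**Lemma A.1.** *If $U\in\mathbb R^{d\times N}$ has unit columns and satisfies (19) with $w<\infty$, then $d\le w(N-d)$. Equality implies that the columns form $N-d$ orthogonal regular simplices of dimension $d/(N-d)$.*

*Proof.* By (19), $S=UU^\top$ is invertible. The matrix $K=U^\top S^{-1}U$ is an orthogonal projection of rank $d$ with positive diagonal.

Take $x=-S^{-1}u_j$. Then $\|x\|\ge-\langle x,u_j\rangle=K_{jj}$, and $U^\top x$ is minus the $j$-th column of $K$. Therefore

$$
K_{jj}^2\le\|x\|^2\le w\sum_{l\ne j}\big((-K_{lj})^+\big)^2\le w\,(K_{jj}-K_{jj}^2). \tag{20}
$$

Divide by $K_{jj}$ and sum over $j$ to get $d\le w(N-d)$.

If equality holds, every inequality in (20) is tight. Then $K_{jj}=d/N$, $S^{-1}u_j=(d/N)u_j$, and $K_{lj}\le0$ for $l\ne j$. Hence $U^\top U=(N/d)K$, and $I-K$ is an entrywise non-negative projection with constant diagonal $k/N$, where $k=N-d$.

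By the Perron–Frobenius theorem, each irreducible block of $I-K$ has rank one. It therefore has all entries equal to $k/N$ and has size $N/k$. Distinct codewords thus have inner product $-k/d$ within a block and $0$ across blocks, as claimed. ∎

This proves the assertions about $N\le d$ and about $\omega_I$. For the rounding in (14) we use the following result.

**Tverberg's theorem [8].** *Any family of at least $bk+1$ points in $\mathbb R^{k-1}$, with repetitions allowed, can be partitioned into $b+1$ parts whose convex hulls have a common point.*

**Lemma A.2 (Simplex projection).** *Let $U$ be as in Lemma A.1, and put $k=N-d$ and $b=\lceil d/k\rceil$. There are a $b$-dimensional subspace $\Lambda$, unit vectors $v_0,\dots,v_b\in\Lambda$, a partition $J_0,\dots,J_b$ of the subcarriers, and numbers $c_j\ge0$ such that the orthogonal projection $\Pi$ onto $\Lambda$ satisfies*

$$
\Pi u_j=c_jv_\alpha\qquad\text{for all }j\in J_\alpha.
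$$

*Proof.* By (19), no nonzero $x$ has $U^\top x\le0$. By Farkas' lemma, the non-negative combinations of the codewords fill $\mathbb R^d$. Writing $-U\mathbf 1=Ug$ with $g\ge0$ gives a strictly positive vector $\pi=\mathbf 1+g\in\ker U$.

Let the rows of $W\in\mathbb R^{k\times N}$ form a basis of $\ker U$, with first row $\pi^\top$. Then $\ker W=\operatorname{range}U^\top$. The $j$-th column of $W$ has the form $\pi_j(1,p_j)$ with $p_j\in\mathbb R^{k-1}$.

Since $(b-1)k<d$, we have $N\ge bk+1$. Tverberg's theorem gives a partition $J_0,\dots,J_b$ of the points $p_j$ whose convex hulls share a point $p_*$. Dividing the convex coefficients by $\pi_j$ gives nonzero vectors $z_\alpha\in\mathbb R_+^N$, supported on $J_\alpha$, with $Wz_\alpha=(1,p_*)$ for every $\alpha$. Their supports are disjoint, so

$$
Z=\Big\{\sum_{\alpha=0}^b\beta_\alpha z_\alpha:\ \sum_\alpha\beta_\alpha=0\Big\}
$$

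is a $b$-dimensional subspace of $\ker W$.

Let $\Lambda=\{x:U^\top x\in Z\}$. Since $U^\top$ is injective, it maps $\Lambda$ bijectively onto $Z$. Each coefficient $\beta_\alpha$ is a nonzero linear functional on $\Lambda$, say $\beta_\alpha=\langle v'_\alpha,x\rangle$ with $v'_\alpha\in\Lambda$.

For $j\in J_\alpha$ and $x\in\Lambda$, we have $\langle u_j,x\rangle=z_{\alpha,j}\langle v'_\alpha,x\rangle$. Hence $\Pi u_j=z_{\alpha,j}v'_\alpha$, and normalizing $v'_\alpha$ completes the proof. ∎

Assume $\omega<\infty$. Choose $R_{jl}=1$ if $j$ and $l$ lie in the same part, and $R_{jl}=0$ otherwise. This is a valid covariance matrix.

Give all devices a constant unit input $x\in\Lambda$. Then $r_j=\xi_\alpha g_j$ for $j\in J_\alpha$, where the $\xi_\alpha$ are independent with mean $1$ and variance $1/M$. Put $\gamma_\alpha=\sum_{j\in J_\alpha}c_jg_j\ge0$ and $V=[v_0,\dots,v_b]$. In every round,

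$$
\langle x,Ug\rangle=\langle V^\top x,\gamma\rangle,\qquad \Pi\varepsilon=\sum_\alpha(\xi_\alpha-1)\gamma_\alpha v_\alpha.
$$

The second identity gives $M\,\mathbb E\|\varepsilon\|^2\ge\mathbb E\|\gamma\|^2$, so $\sum_t\mathbb E\|\gamma^{(t)}\|^2\le(\omega+o(1))T$. The first identity, (18) and Cauchy–Schwarz then give $1\le\omega\|(V^\top x)^+\|^2$.

This holds for every unit $x\in\Lambda$. Lemma A.1, applied to $b+1$ unit vectors in dimension $b$, yields $\omega\ge b$. ∎

### C. Proof of Theorem IV.2

*Upper bound.* Take $q=\lceil d/B\rceil$ and $D=N-q$. Then $N-d\le q\le2d/B$. For $B\ge4$, it follows that $q\le d(1-2/B)\le D\le d$ and $D/q\le B$.

If $B=d/(N-d)$, then $D=d$. Otherwise $B=M$, and $M(d-D)\le Mq\le2d$. In both cases (10) gives

$$
\omega\le4+\frac{3+2\ln(B+2)}{1-2/B}=2\ln B+O(1).
$$

*Lower bound.* We first bound the cost of representing a Gaussian vector with non-negative coefficients.

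**Lemma A.3.** *Let $A\in\mathbb R^{D\times N}$ have columns of norm at most $1$, with $D\le N\le D(1+4/B)$. Define*

$$
\psi_A(x)=\min_{g\ge0}\big\{B\|x-Ag\|^2+\|g\|^2\big\}.
$$

*For large $B$ and $\zeta\sim\mathcal N(0,I_D)$, we have $\mathbb E\psi_A(\zeta)\ge D\,(2\ln B-O(\ln\ln B))$, with absolute constants.*

*Proof.* Put $\delta=1/B$, $S=AA^\top$ and $H=\delta(\delta I+A^\top A)^{-1}\preceq I$. Let $s_1,\dots,s_D$ be the eigenvalues of $S$, and let $\beta=\frac1D\sum_l(s_l+\delta)^{-1}$. Then

$$
\sum_ls_l\le N,\qquad \operatorname{tr}H=N-D+\delta D\beta\le\delta D(4+\beta).
$$

For any $v\in\mathbb R_+^N$, subtract $2\langle v,g\rangle\ge0$ from the objective and minimize over all $g\in\mathbb R^N$. This gives

$$
\psi_A(\zeta)\ge\zeta^\top(S+\delta I)^{-1}\zeta-2v^\top A^\top(S+\delta I)^{-1}\zeta-v^\top Hv. \tag{21}
$$

The choice $v=0$ shows that $\mathbb E\psi_A(\zeta)\ge D\beta$. We may therefore assume $\beta\le2\ln B$.

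By the singular value decomposition, $A=S^{1/2}O$ with $OO^\top=I_D$. Realize $\zeta$ as $-Oy$, where $y\sim\mathcal N(0,I_N)$. Let $p_0=\delta\ln^2B$, and choose $\tau>0$ with $\Pr(y_1>\tau)=p_0$. The standard Gaussian tail estimates give $\tau^2=2\ln B-O(\ln\ln B)$.

Use (21) with $v_j=(\tau/p_0)\mathbf 1\{y_j>\tau\}$. These entries are independent, with mean $\tau$ and variance at most $\tau^2/p_0$. Moreover, $\mathbb E\,yv^\top=\alpha I$ for some $\alpha\ge\tau^2$. Dropping the first term of (21) and taking expectations gives

$$
\mathbb E\psi_A(\zeta)\ge\tau^2\Big(2\sum_l\frac{\sqrt{s_l}}{s_l+\delta}-N-\frac{\operatorname{tr}H}{p_0}\Big).
$$

The inequality $\sqrt s\ge\sqrt{s+\delta}-\sqrt\delta$ and Jensen's inequality give

$$
\frac1D\sum_l\frac{\sqrt{s_l}}{s_l+\delta}\ge(1+5\delta)^{-1/2}-\sqrt\delta\,\beta.
$$

Consequently,

$$
\frac{\mathbb E\psi_A(\zeta)}{D\tau^2}\ge\frac2{\sqrt{1+5\delta}}-2\sqrt\delta\,\beta-(1+4\delta)-\frac{4+\beta}{\ln^2B}=1-O\Big(\frac1{\ln B}\Big).\quad∎
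$$

Now take a memoryless scheme and $R=I$. Give all devices the input $x_t$ in round $t$, where the $x_t$ are independent and uniform on the unit sphere. The supremum in (4) is at least the average over these inputs. We may assume that the energies have finite second moments, since otherwise $\omega_I=\infty$.

Condition on $\phi$. The residuals $x_t-U_tg^{(t)}$ are independent. Let $\Pi_t\in\mathbb R^{(d-1)\times d}$ have orthonormal rows and annihilate the conditional mean of the $t$-th residual. The second moment of a sum of independent vectors is at least the sum of their variances, so

$$
\mathbb E\big[\|\bar m^{(T)}\|^2\mid\phi\big]\ge\sum_t\mathbb E\big[\|\Pi_t(x_t-U_tg^{(t)})\|^2\mid\phi\big].
$$

Put $A_t=\Pi_tU_t$. By (7) and $M\ge B$, the quantity (6) multiplied by $M$ is at least $\sum_t\mathbb E\psi_{A_t}(\Pi_tx_t)$. Since $\psi_A$ is positively homogeneous of degree two, each term equals $\frac1d\mathbb E\psi_{A_t}(\zeta)$, with $\zeta\sim\mathcal N(0,I_{d-1})$ independent of $\phi$.

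Lemma A.3 applies with $D=d-1$, because $N-D\le2d/B\le4D/B$. As $D/d\ge1-1/B$, the lower bound in (15) follows. ∎

### D. Proofs of Theorem IV.3 and Remark IV.1

Achievability follows from (6), (7) and (13), or from (9) when $N\ge2d$.

*Converse.* Assume $\omega<\infty$, and let $X=\{\pm e_1,\dots,\pm e_d\}$. Every codebook with unit columns satisfies $\sum_{x\in X}\|(U_t^\top x)^+\|^2=N$. Sum (18) over $X$ and apply Cauchy–Schwarz to obtain

$$
\frac1{2d}\sum_{x\in X}\frac1T\sum_{t=1}^T\mathbb E\|g^{(t)}(x)\|^2\ge\frac{2d}N-o(1). \tag{22}
$$

With $R=I$, (7) now gives $\omega\ge2d/N$.

With $R=\mathbf 1\mathbf 1^\top$ and identical inputs, (7) reads $M\,\mathbb E\|\varepsilon^{(t)}\|^2=\mathbb E\|U_tg^{(t)}\|^2$. Then (18) and Cauchy–Schwarz give $\omega\ge1$.

*NCAirFL.* Its codewords are orthogonal, so $M\,\mathbb E\|\varepsilon\|^2=\mathbb E\|\bar g\|^2$ for every $R$.

Fix a device and a coordinate. Call round $t$ a *flush* if $\phi^{(t)}$ equals the sign of $m^{(t-1)}+\Delta^{(t)}$, counting zero as positive. A flush transmits this entire sum and empties the memory. Any other round transmits nothing.

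For $p=1/2$, flushes are independent events of probability $1/2$. Inputs from rounds $s\le t$ belong to the same batch exactly when rounds $s,\dots,t-1$ contain no flush. Therefore

$$
\mathbb E\Big[\sum_{t=1}^T(g^{(t)})^2+(m^{(T)})^2\Big]=\sum_{s,t\le T}2^{-|s-t|}\Delta^{(s)}\Delta^{(t)}\le3\sum_{t=1}^T(\Delta^{(t)})^2. \tag{23}
$$

Each entry of the input from round $s$ remains in memory after round $T$ with probability $2^{-(T-s+1)}$. Minkowski's inequality then gives $(\mathbb E\|m_i^{(T)}\|^2)^{1/2}\le\sum_{l\ge1}2^{-l/2}<3$. Hence $\omega\le3$.

For general $p$, put $\lambda=\min\{p,1-p\}$. Give all devices the constant input $e_1$ or $-e_1$, choosing the sign that has probability $\lambda$. Flushes in that coordinate are independent with probability $\lambda$. The identity in (23) becomes

$$
\sum_{s,t\le T}(1-\lambda)^{|s-t|}=(2/\lambda-1)T-O(1).
$$

Since $M\ge1$, this gives $\omega\ge2/\lambda-1$.

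*Zero-sum updates.* Give half of the devices $x$ and the other half $-x$. Non-negativity implies

$$
\|\bar g\|^2\ge\tfrac14\big(\|g(x)\|^2+\|g(-x)\|^2\big).
$$

Thus (22) gives $\omega_0\ge d/N$, and (23) gives $\omega_0\ge3/2$ for NCAirFL.

Conversely, if $\bar\Delta=0$, then $\frac1n\sum_i\langle w,\Delta_i\rangle^+=\frac1{2n}\sum_i|\langle w,\Delta_i\rangle|$. The squares of these quantities sum over $w\in X$ to at most $1/2$. Cauchy–Schwarz on the windows of (11) gives $\omega_0\le a/2=d/N$ for the cyclic code. ∎

### E. Proof of Theorem IV.4

We use the perturbed-iterate method of [18], as does [1]. Assumption 2 gives $\mathbb E\|\Delta_i^{(t)}\|^2\le\Gamma^2$, where $\Gamma=\eta QG$. The bounds (13) are pathwise, so they apply to the updates generated during training:

$$
\frac1T\sum_t\mathbb E\|g_i^{(t)}\|^2\le a\Gamma^2,\qquad \mathbb E\|\bar m^{(t)}\|^2\le a^2\Gamma^2.
$$

The average power of device $i$ is

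$$
\frac{\rho}{\kappa_iNT}\sum_t\mathbb E\|g_i^{(t)}\|_1\le\frac{\rho\sqrt a\,\Gamma}{\kappa_i\sqrt N}\le P_i.
$$

Also, $\nu\sqrt N=\sqrt a\,\Gamma/(n\,\mathrm{SNR}_{\min})$. By (7) and Minkowski's inequality,

$$
\frac1T\sum_t\mathbb E\|\varepsilon^{(t)}\|^2\le\frac{a\Gamma^2}M\Big(1+\frac1{n\,\mathrm{SNR}_{\min}}\Big)^2. \tag{24}
$$

The sequence $\tilde\theta^{(t)}=\theta^{(t)}-\bar m^{(t-1)}$ starts at $\theta^{(1)}$ and obeys $\tilde\theta^{(t+1)}=\tilde\theta^{(t)}-\bar\Delta^{(t)}-\varepsilon^{(t)}$. With $\theta_i^{(t,s)}$ denoting the local iterates, define $v,\alpha,\beta$ by

$$
v=\nabla f(\theta^{(t)}),\qquad v+\alpha=\nabla f(\tilde\theta^{(t)}),\qquad v+\beta=\frac1{nQ}\sum_i\sum_{s=0}^{Q-1}\nabla f_i(\theta_i^{(t,s)}).
$$

Smoothness gives $\mathbb E\|\alpha\|^2\le L^2a^2\Gamma^2$ and $\mathbb E\|\beta\|^2\le L^2\Gamma^2$. The stochastic gradients are unbiased, and $\varepsilon^{(t)}$ is centered given the past and the current updates. Hence

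$$
\mathbb Ef(\tilde\theta^{(t+1)})\le\mathbb Ef(\tilde\theta^{(t)})-\eta Q\,\mathbb E\langle v+\alpha,v+\beta\rangle+\frac L2\big(\Gamma^2+\mathbb E\|\varepsilon^{(t)}\|^2\big).
$$

Finally,

$$
2\langle v+\alpha,v+\beta\rangle=\|v\|^2+\|v+\alpha+\beta\|^2-\|\alpha\|^2-\|\beta\|^2.
$$

Drop the second square, sum over $t$, and insert (24) to obtain (17). ∎
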